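\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,tcolorbox}
\usepackage[margin=1.15in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\gr}{\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gd}{\textnormal{\texttt{GD}}}
\newcommand{\lrgd}{\textnormal{\texttt{LRGD}}}
\newcommand{\lrld}{\textnormal{\texttt{LRLD}}}

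\title{\textbf{Optimizing Approximately Low-Rank Functions\\ without Learning the Subspace}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $\R^p$ is approximately rank-$r$ if each of its gradients $g$ lies within distance $\eta\|g\|+\delta$ of one unknown $r$-dimensional subspace. Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. Cosson, Jadbabaie, Makur, Reisizadeh and Shah find an $\epsilon$-stationary point of such a function with $\cO(rT+rp)$ directional derivatives, provided that $\eta=\cO(1/r)$, $\delta\le\epsilon/3$, and $r$ large, well-conditioned gradients are available. The term $rp$ pays for learning the subspace. We show that the subspace need not be learned. Whenever $\eta+\delta/\epsilon\le1/2$, a randomized method finds an $\epsilon$-stationary point with
\[
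\cO\big(rT+p\,\delta^2/\epsilon^2+p\,\eta^2\log T\big)
\]
directional derivatives. The Hessian trace may be of order $Lp$ on this class, so we control the noise of the method through the entropy of its iterates. We also prove lower bounds for all randomized algorithms. The two terms involving $p$, including the logarithm, are necessary once $r\ge\log T$, and the whole bound is optimal up to a constant factor once $r\ge T\log T$. The case $r=p$ answers a question of Peng, Tang and Jia.
\end{abstract}

\section{Introduction}

When an objective $f:\R^p\to\R$ is accessed through directional derivatives, one step of gradient descent (\gd) costs $p$ queries. If $f$ is $L$-smooth and the initial gap is at most $\Delta$, then \gd{} reaches an $\epsilon$-stationary point with $\cO(pT)$ queries, where $T=L\Delta/\epsilon^2$. Cosson et al.\ \cite{Cosson} reduced this cost for \emph{approximately low-rank} functions, which satisfy
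\begin{equation}\label{eq:lr}
\|\gr f(\theta)-\Pi_H\gr f(\theta)\|\le\eta\|\gr f(\theta)\|+\delta\qquad\text{for all }\theta\in\R^p
\end{equation}
for an unknown subspace $H$ of dimension $r$. Their method, \lrgd, estimates $H$ from $r$ full gradients and then descends inside the estimate, at a total cost of $\cO(rT+rp)$.

This guarantee has two limitations. First, it requires the sampled gradients to be large and well conditioned, and even then it allows only $\eta=\cO(1/r)$. Second, the term $rp$ dominates whenever $p\ge T$, and it cancels the gain over \gd{} whenever $r\ge T$. A subspace has $r(p-r)$ degrees of freedom, so this term is the natural price of identifying $H$. This leads to the following question.
\begin{tcolorbox}
\begin{center}
\textit{How much must an algorithm pay for not knowing the subspace of an approximately low-rank function?}
\end{center}
\end{tcolorbox}

We show that the price need not grow with $r$. Our method, \emph{Low-Rank Langevin Descent} (\lrld), never estimates $H$. It takes random steps whose law is close to a Gaussian centered at a multiple of the negative gradient. Such a step is short inside $H$, where smoothness controls its effect. Outside $H$ it is far too long for a Taylor expansion. However, this long component increases $f$ on average only to the extent that it can be predicted from the point where the step \emph{ends}. We bound that predictability by the growth in entropy of the iterates, which telescopes over the run. As a result, $p$ enters the complexity only additively.

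\textbf{Main contributions.} Table~\ref{tab} compares our bounds with earlier ones. Write $\rho=\eta+\delta/\epsilon$.
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item For $\rho\le1/2$, \lrld{} has oracle complexity $\cO(rT+p\delta^2/\epsilon^2+p\eta^2\log T)$ (Theorem~\ref{thm:main}). This covers every function allowed by \cite[Theorem 3.4]{Cosson} and needs no condition on sampled gradients. Restarting gives linear convergence under the Polyak--\L{}ojasiewicz (PL) inequality (Corollary~\ref{cor:pl}).
\item We prove a lower bound for each of the three terms (Theorem~\ref{thm:lower}). For $r\ge T\log T$ these determine the randomized oracle complexity up to a constant factor (Corollary~\ref{cor:tight}).
\item A deterministic variant attains $\cO(rT+rp)$ for every fixed $\rho<1$, again with no condition on sampled gradients (Theorem~\ref{thm:det}).
\end{enumerate}

\begin{table}[t]
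\centering\small
\begin{tabular}{lll}
\toprule
& hypotheses & oracle complexity\\
\midrule
\gd & none & $\cO(pT)$\\
\lrgd{} \cite{Cosson} & $\delta\le\epsilon/3$ and \eqref{eq:old} & $\cO(rT+rp)$\\
Gaussian directions \cite{Peng,Akiyama} & $\eta=\delta=0$ & $\cO(rT)$\\
\midrule
deterministic (Theorem~\ref{thm:det}) & fixed $\rho<1$ & $\cO(rT+rp)$\\
\lrld{} (Theorem~\ref{thm:main}) & $\rho\le1/2$ & $\cO(rT+p\delta^2/\epsilon^2+p\eta^2\log T)$\\
any algorithm (Corollary~\ref{cor:tight}) & $\rho\le1/2$, $r\ge T\log T$ & $\Omega(rT+p\delta^2/\epsilon^2+p\eta^2\log T)$\\
\bottomrule
\end{tabular}
\caption{Cost of finding an $\epsilon$-stationary point of a smooth non-convex function satisfying \eqref{eq:lr}.}
\label{tab}
\end{table}

\textbf{Related work.} The class \eqref{eq:lr} and the oracle model are taken from \cite{Cosson}. A follow-up \cite{Ada} grows the subspace adaptively for strongly convex objectives. Random directions and random subspaces have been applied to functions of low latent dimension in \cite{Golovin,Cartis}.

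Another line of work replaces the dimension in the analysis of Gaussian methods \cite{NS} by the trace or trace norm of the Hessian \cite{Malladi,Yue,Peng,Akiyama}. For \emph{exactly} rank-$r$ functions this already gives $\cO(rT)$ with no term in $p$, and we claim no novelty for our upper bound in that case. These results do not extend to \eqref{eq:lr}: for any $\delta>0$ the trace can be of order $Lp$ (Section~\ref{sec:approx}), and they then give only $\cO(pT)$. To our knowledge, the bound of \cite{Cosson} was the best available for the approximate class.

On the side of lower bounds, Xia and Yuan \cite{Xia} proved that randomized algorithms need $\Omega(pT)$ exact function values on general smooth functions when $p\gtrsim T\log T$. Peng, Tang and Jia \cite{Peng} proved the same bound for deterministic algorithms that also receive directional derivatives, and left the randomized case open for that oracle. Theorem~\ref{thm:lower}(c) with $r=p$ settles it.

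Several of our tools are borrowed. Exponentially distributed step lengths come from Zhang and Cutkosky \cite{ZC}, and selection among independent runs from Ghadimi and Lan \cite{GL}. The entropy argument is a discrete relative of F\"ollmer's treatment of time reversal \cite{Follmer} and of the Fisher information analysis of Langevin Monte Carlo \cite{BCESZ}. Bounding a bias by relative entropy is familiar from \cite{RZ}. Our hard functions are randomly rotated gated chains in the style of Carmon et al.\ \cite{Carmon}. The perspective weight in Appendix~\ref{ap:ab} and the trace count in Appendix~\ref{ap:det} have counterparts in \cite{Peng}, where they are applied to curvature bounds.

\textbf{Outline.} Section~\ref{sec:setup} fixes the model. Section~\ref{sec:results} presents the algorithms and states the upper and lower bounds. The appendices contain all proofs.

\section{Formal setup and low-rank structure}\label{sec:setup}

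\textbf{Notation.} Appendix~\ref{ap:notation} collects the notation and the standard facts that we use.

\subsection{Preliminaries}

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
The gradient of $f:\R^p\to\R$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and the given starting point $\theta_0$ satisfies $f(\theta_0)-f^*\le\Delta$.
\end{assumption}

\textbf{Non-convex setting.} A point $\theta$ is \emph{$\epsilon$-stationary} if $\|\gr f(\theta)\|\le\epsilon$. From now on we put $T=\max\{3,L\Delta/\epsilon^2\}$, so that $\log T\ge1$.

\textbf{Computation model.} A query is a pair $(\theta,v)$, and the oracle returns the real number $\ip{\gr f(\theta)}{v}$. Algorithms know the numerical parameters of the function class, but they do not know $H$.

\subsection{Approximately low-rank functions}\label{sec:approx}

\begin{definition}[Approximate rank \cite{Cosson}]
Let $\eta\in[0,1)$, $\delta\ge0$ and $1\le r\le p$. We call $f$ \emph{$(\eta,\delta)$-approximately rank-$r$} if \eqref{eq:lr} holds for some $r$-dimensional subspace $H$.
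\end{definition}

\begin{definition}[Randomized oracle complexity]
Let $\cC^*$ be the least $n$ for which some randomized algorithm, making at most $n$ queries on every run, returns an $\epsilon$-stationary point with probability at least $2/3$ on each $(\eta,\delta)$-approximately rank-$r$ function satisfying Assumption~\ref{as:smooth}.
\end{definition}

Approximate rank does not limit the number of curved directions. For example, if $f_0$ is $L$-smooth on $H$ and $\delta>0$, then
\[
f(\theta)=f_0(\Pi_H\theta)+\delta\sqrt{\|\theta-\Pi_H\theta\|^2+\delta^2/L^2}
\]
is $L$-smooth and $(0,\delta)$-approximately rank-$r$. At every point of $H$ it has curvature $L$ in all $p-r$ directions of $H^\perp$.

\section{Algorithms and theoretical guarantees}\label{sec:results}

\subsection{\lrld{} algorithm}

Algorithm~\ref{alg} works in the rescaled variable $x=L(\theta-\theta_0)/\epsilon$. Each iteration first spends a constant number of queries to estimate the norm of the gradient. It then adds up Gaussian vectors, each with its sign chosen to agree with the gradient. The number of vectors is chosen so that the mean of the direction $Y_t$ is exactly proportional to the gradient, while the part of $Y_t$ orthogonal to the gradient is standard Gaussian. The random start gives the first iterate a finite entropy.

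\begin{algorithm}[t]
\caption{Low-Rank Langevin Descent (\lrld)}\label{alg}
\textbf{Require:} $r,\eta,\delta,L,\Delta,\epsilon,\theta_0$ \hfill\textit{(all random draws are independent)}

set $B=200$, $\;N=\lceil B^2(rT+p\delta^2/\epsilon^2+p\eta^2\log T)\rceil$, $\;s=T/N$

draw $x_0\sim\cN(0,sI_p)$

\For{$t=0,\dots,N-1$}{
write $g_t=\gr f(\theta_0+\epsilon x_t/L)/\epsilon$ \hfill\textit{(accessed only through the oracle)}

draw $z_1,\dots,z_B\sim\cN(0,I_p)$ and $v\sim\mathrm{Unif}[0,1)$, and set $k=\big\lfloor v+\frac\pi2\sum_{i=1}^B|\ip{g_t}{z_i}|\big\rfloor$

if $k=0$, draw $Y_t\sim\cN(0,I_p)$

if $k\ge1$, draw $z'_1,\dots,z'_{k^2}\sim\cN(0,I_p)$ and set $Y_t=\frac1k\sum_{i=1}^{k^2}\operatorname{sign}(\ip{g_t}{z_i'})\,z_i'$

draw $\xi_t\sim\mathrm{Exp}(1)$ and set $x_{t+1}=x_t-s\xi_tY_t$
}
\textbf{return} $\hat\theta=\theta_0+\epsilon x_t/L$ for $t$ uniform on $\{0,\dots,N-1\}$
\end{algorithm}

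\subsection{Oracle complexity analysis for non-convex setting}

\begin{theorem}[Oracle complexity in approximately low-rank and non-convex case]\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:smooth} and be $(\eta,\delta)$-approximately rank-$r$ with $\eta+\delta/\epsilon\le1/2$. Then Algorithm~\ref{alg} makes $\cO(N)$ queries in expectation, and $\E\|\gr f(\hat\theta)\|^2\le(0.9\,\epsilon)^2$. Moreover,
\[
\cC^*=\cO\Big(rT+p\,\frac{\delta^2}{\epsilon^2}+p\,\eta^2\log T\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:main}. For comparison, \cite[Theorem 3.4]{Cosson} gives $72rT+rp$ queries when $\delta=\epsilon/3$ and
\begin{equation}\label{eq:old}
\eta\Big(1+\frac{2r}{\sigma_r}\Big)+\frac{2r\epsilon}{3\sigma_r\epsilon'}\le\frac1{\sqrt{10}}.
\end{equation}
Here $\epsilon'$ is a lower bound on the norms of $r$ sampled gradients, and $\sigma_r\le1$ is the least singular value of the matrix of their normalizations. Condition \eqref{eq:old} forces $\eta\le1/(\sqrt{10}(2r+1))$ and hence $\rho<0.44$, so Theorem~\ref{thm:main} applies. Under these hypotheses, the better of Theorems~\ref{thm:main} and~\ref{thm:det} gives
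\[
\cO\big(rT+p\min\{r,\;1+r^{-2}\log T\}\big).
\]
This is never worse in order than $rT+rp$, and it is $\cO(rT+p)$ as soon as $r\ge\sqrt{\log T}$. For instance, when $r=T=\sqrt p$, the bounds for \gd{} and \lrgd{} are both of order $p^{3/2}$, while ours is of order $p$.

\subsection{Oracle complexity analysis for PL setting}

The gradient of a strongly convex function maps onto $\R^p$, so such a function cannot satisfy \eqref{eq:lr} with $r<p$ (compare \cite[Proposition 2.3]{Cosson}). We therefore state linear convergence under the weaker PL inequality.

\begin{corollary}[Oracle complexity in approximately low-rank and PL case]\label{cor:pl}
Let $f$ satisfy Assumption~\ref{as:smooth} and $\|\gr f\|^2\ge2\mu(f-f^*)$, with $\kappa=L/\mu\ge1$. Let $0<\epsilon<\Delta$, and let $f$ be $(\eta,\delta)$-approximately rank-$r$ with $\eta+\delta/\sqrt{2\mu\epsilon}\le1/2$. Then restarted \lrld{} returns $\hat\theta$ with $\E f(\hat\theta)-f^*\le\epsilon$, and its expected number of queries is
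\[
\cO\Big(\big(r\kappa+p\eta^2\log(2\kappa)\big)\log\frac{2\Delta}{\epsilon}+\frac{p\delta^2}{\mu\epsilon}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{ap:pl}.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds for randomized algorithms]\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $T\ge C$ and $\rho=\eta+\delta/\epsilon\le1/2$, then
\begin{enumerate}[label=\textnormal{(\alph*)},noitemsep]
\item $\cC^*\ge c\,p\rho^2$, provided that $p\rho^2\ge C$;
\item $\cC^*\ge c\,p\eta^2\min\{r,\log T\}$, provided that $p\eta^2\ge C\log^2T$;
\item $\cC^*\ge c\,r\min\{T,r/\log r\}$, provided that $r\ge C$.
\end{enumerate}
These bounds remain true if each query $(\theta,v)$ also returns $f(\theta)$.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. By part (a), the dimension-free rate known for exact rank fails under any fixed approximation error, even for $r=1$. By part (b), a multiplicative error costs a logarithmic factor more than an additive error of the same relative size.

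If the proviso in (a) or (b) fails, then the corresponding term in Theorem~\ref{thm:main} is $\cO(\log^3T)=\cO(rT)$. Also, $r\ge T\log T$ implies $r/\log r\ge T/2$. The two theorems therefore combine as follows.

\begin{corollary}[Optimality of \lrld]\label{cor:tight}
If $T\ge C$, $\rho\le1/2$ and $T\log T\le r\le p$, then
$\cC^*=\Theta\big(rT+p\delta^2/\epsilon^2+p\eta^2\log T\big)$.
\end{corollary}

\subsection{A deterministic variant}

The following procedure modifies the adaptive scheme that is proposed without a complexity bound in \cite[Algorithm 3]{Cosson}. Let $\nu=(1-\rho)/2$, and start from $\theta=\theta_0$ and the subspace $S=\{0\}$. In each round, query $\Pi_Sg$, where $g=\gr f(\theta)$, and proceed as follows.
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item If $\|\Pi_Sg\|>\nu\epsilon$, replace $\theta$ by $\theta-\Pi_Sg/L$.
\item Otherwise query the rest of $g$. Return $\theta$ if $\|g\|\le\epsilon$, and replace $S$ by $S+\R g$ if not.
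\end{enumerate}

\begin{theorem}[Deterministic oracle complexity]\label{thm:det}
Let $f$ satisfy Assumption~\ref{as:smooth} and be $(\eta,\delta)$-approximately rank-$r$ with $\rho<1$. The procedure above, which does not use $r$, returns an $\epsilon$-stationary point after at most $2rT/\nu^4+p(r/\nu^2+1)$ queries.
\end{theorem}

The proof is in Appendix~\ref{ap:det}.

\textbf{Conclusion.} Not knowing the subspace costs a randomized algorithm $\cO(p\delta^2/\epsilon^2+p\eta^2\log T)$ additional queries, and this order cannot be improved when $r\ge\log T$. We have not determined the optimal complexity for $1/2<\rho<1$, the optimal first term for $r<T\log T$, or the optimal last term for $r<\log T$. The absolute constants in Theorem~\ref{thm:main} are large and have not been optimized.

\appendix
\section*{\centering Appendices}

\section{Notation}\label{ap:notation}

Logarithms are natural, $t_+=\max\{t,0\}$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\Pi_S$ for the orthogonal projection onto $S$, and put $P=\Pi_H$ and $Q=I-P$. For a random vector $X$, let $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ and let $h(X)$ be its differential entropy. A nonnegative function $\varphi$ with $\ell$-Lipschitz gradient satisfies
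\begin{equation}\label{eq:self}
\|\gr\varphi\|^2\le2\ell\varphi .
\end{equation}
We use the chain rule and the data processing inequality for the relative entropy $\KL$, the fact that conditioning reduces entropy, and the following standard results (see \cite{CT} for the first two and \cite{BLM} for the third).
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item For $X\in\R^p$, $\;2h(X)\le p\log(2\pi e\,\E\|X\|^2/p)$.
\item For independent real $X_i$ with densities and finite entropies, $e^{2h(\sum_iX_i)}\ge\sum_ie^{2h(X_i)}$.
\item For probability measures $\mu_1,\mu_2$ and $\mu_1$-integrable $\varphi$, $\;\E_{\mu_1}\varphi\le\KL(\mu_1\|\mu_2)+\log\E_{\mu_2}e^\varphi$.
\end{enumerate}

\section{Proofs of upper bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Replace $f$ by $x\mapsto L\epsilon^{-2}(f(\theta_0+\epsilon x/L)-f^*)$ and $\delta$ by $\delta/\epsilon$. We may then assume that
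\[
L=\epsilon=1,\qquad\theta_0=0,\qquad f^*=0,\qquad\rho=\eta+\delta\le\tfrac12,\qquad g_t=\gr f(x_t).
\]
The bound $f(0)\le T$ is used only at the very end. Put $\gamma=1/B$ and
\[
a_t=\|g_t\|_{L^2},\qquad\lambda_t=2+(B^2+B)a_t^2,\qquad\Lambda=\sum_{t<N}\lambda_t,\qquad m_t=\big\|\E[QY_t\mid x_{t+1},PY_t]\big\|_{L^2},
\]
where $g_N=\gr f(x_N)$. The choice of $N$ gives
\begin{equation}\label{eq:par}
sr\le\gamma^2,\qquad\delta\sqrt{p/N}\le\gamma,\qquad\eta\sqrt{p\log T/N}\le\gamma .
\end{equation}

\begin{lemma}[Search direction]\label{lem:dir}
Condition on everything drawn before iteration $t$, and write $g=g_t$, $Y=Y_t$ and $\lambda=2+(B^2+B)\|g\|^2$. Then
\[
\E Y=Bg,\qquad\E\|PY\|^2\le r+\lambda,\qquad\E\|Y\|^2\le p+\lambda,\qquad2\,\KL\big(\Law(Y)\,\|\,\cN(0,I_p)\big)\le\lambda,
\]
and the iteration makes at most $B+2\lambda$ queries in expectation.
\end{lemma}

\begin{proof}
If $g=0$, then $k=0$ and the claims are immediate. Otherwise let $u=g/\|g\|$ and $A=\ip uY$. The sum $\frac\pi2\sum_i|\ip g{z_i}|$ has mean $\sqrt{\pi/2}\,B\|g\|$ and variance $\frac\pi2(\frac\pi2-1)B\|g\|^2$. Randomized rounding preserves the mean and adds at most $1/4$ to the variance. Hence
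\[
\sqrt{2/\pi}\;\E k=B\|g\|,\qquad\tfrac2\pi\,\E k^2\le\tfrac1{2\pi}+(B^2+B)\|g\|^2 .
\]
This bounds the expected number of queries, which is $B+\E k^2$.

Given $k$ and the numbers $w_i=\ip u{z_i'}$, the vector $Y-Au$ is standard Gaussian on $u^\perp$. It is therefore independent of $A$. Given $k\ge1$ we have $A=\frac1k\sum_{i\le k^2}|w_i|$, and given $k=0$ the variable $A$ is standard normal. In both cases $\E[A\mid k]=\sqrt{2/\pi}\,k$ and $\operatorname{Var}(A\mid k)\le1$. Thus $\E A=B\|g\|$ and $\E A^2-1\le\frac2\pi\E k^2\le\lambda$. Since $\E YY^\top=I+(\E A^2-1)uu^\top$, the three moment claims follow.

By (F2), $h(A)\ge h(A\mid k)\ge h(|w_1|)=\frac12\log(2\pi e)-\log2$. So twice the relative entropy is
\[
\E A^2+\log(2\pi)-2h(A)\le\E A^2-1+2\log2\le\tfrac1{2\pi}+2\log2+(B^2+B)\|g\|^2\le\lambda.\qedhere
\]
\end{proof}

Since $\gr f$ is Lipschitz, induction on $t$ shows that $x_t$, $g_t$ and $Y_t$ have finite second moments.

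\begin{lemma}[Descent]\label{lem:desc}
For $0\le t<N$,
\begin{align*}
\E f(x_{t+1})-\E f(x_t)\le{}&-sB\big(a_t^2-(\eta a_t+\delta)^2\big)+s^2(r+\lambda_t)\\
&+s\,m_t\Big(\eta a_{t+1}+\eta s\sqrt{2(r+\lambda_t)}+\delta\Big).
\end{align*}
\end{lemma}

\begin{proof}
Split the step at $x'=x_t-s\xi_tPY_t$. Smoothness, Lemma~\ref{lem:dir} and the identities $\E\xi_t=1$, $\E\xi_t^2=2$ give
\[
\E f(x')-\E f(x_t)\le-sB\,\E\|Pg_t\|^2+s^2(r+\lambda_t).
\]
By \eqref{eq:lr}, $\E\|Pg_t\|^2=a_t^2-\E\|Qg_t\|^2\ge a_t^2-(\eta a_t+\delta)^2$.

For the remaining part of the step, the fundamental theorem of calculus gives
\[
\E f(x_{t+1})-\E f(x')=-s\,\E\int_0^\infty e^{-u}\int_0^u\ip{\gr f(x_t-suPY_t-svQY_t)}{QY_t}\,dv\,du .
\]
The integral converges absolutely, because $\gr f$ is Lipschitz and second moments are finite. Substitute $u=v+v'$. The weight becomes $e^{-v}e^{-v'}$ on $(0,\infty)^2$, and the gradient is evaluated at $(x_t-svY_t)-sv'PY_t$. Thus $v$ plays the role of $\xi_t$, and the right side equals
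\[
-s\,\E\ip W{QY_t},\qquad W=Q\gr f(x_{t+1}-s\xi'PY_t),
\]
where $\xi'\sim\mathrm{Exp}(1)$ is independent of the whole run. The vector $W$ is a function of $(x_{t+1},PY_t,\xi')$. Conditioning on this triple and using Cauchy--Schwarz gives $|\E\ip W{QY_t}|\le\|W\|_{L^2}\,m_t$. Finally, \eqref{eq:lr} and smoothness give $\|W\|\le\eta(\|g_{t+1}\|+s\xi'\|PY_t\|)+\delta$. Taking $L^2$ norms completes the proof.
\end{proof}

The trivial bound on $m_t^2$ is of order $p$ at every step. The next lemma shows that the dimension is paid for only once over the run, up to a logarithm.

\begin{lemma}[Predictability of the steps]\label{lem:ent}
For $0\le n<N$,
\[
\sum_{t=n}^{N-1}m_t^2\le(1+\gamma)\Lambda+Bp+p\log\frac N{n+N/T}.
\]
\end{lemma}

\begin{proof}
\emph{One step.} The variable $\xi_t$ is independent of $(x_t,Y_t)$, and for fixed $\xi_t$ the map $(x,y)\mapsto(x-s\xi_ty,y)$ preserves volume. Therefore
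\begin{equation}\label{eq:shear}
h(x_{t+1},Y_t)\ge h(x_{t+1},Y_t\mid\xi_t)=h(x_t,Y_t).
\end{equation}
All these entropies are finite. Indeed, (F1) bounds them from above. If $h(x_t)$ is finite, as it is for $t=0$, then Lemma~\ref{lem:dir} shows that $h(x_t,Y_t)$ is finite, and $h(x_{t+1})\ge h(x_{t+1},Y_t)-h(Y_t)>-\infty$.

For $X\in\{x_t,x_{t+1}\}$, define
\[
K(X)=\KL\big(\Law(X,Y_t)\,\|\,\Law(X)\otimes\cN(0,I_p)\big)=h(X)-h(X,Y_t)+\tfrac12\E\|Y_t\|^2+\tfrac p2\log(2\pi).
\]
Lemma~\ref{lem:dir} gives $K(x_t)\le\lambda_t/2$, and \eqref{eq:shear} gives $K(x_{t+1})\le K(x_t)+h(x_{t+1})-h(x_t)$. Write $\E[QY_t\mid x_{t+1},PY_t]=M(x_{t+1},PY_t)$ and consider
\[
\varphi(x,y)=\ip{M(x,Py)}{Qy}-\tfrac12\|M(x,Py)\|^2 .
\]
Under $\Law(x_{t+1},Y_t)$ its mean is $m_t^2/2$. Under the product measure, $Qy$ is standard Gaussian on $H^\perp$ and independent of $(x,Py)$, so $e^\varphi$ has mean $1$. By (F3), $m_t^2/2\le K(x_{t+1})$. Hence
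\begin{equation}\label{eq:one}
m_t^2\le\lambda_t+2h(x_{t+1})-2h(x_t).
\end{equation}

\emph{Upper bound on $h(x_N)$.} Write
\[
x_N=\Big[x_0-s\sum_{t<N}(\xi_tY_t-Bg_t)\Big]-sB\sum_{t<N}g_t .
\]
The bracket is a sum of martingale differences, so its second moment is at most $sp+2s^2(Np+\Lambda)$. The last term has second moment at most $s^2N\Lambda$. Since $sN=T\ge1$, we get $\E\|x_N\|^2\le6s^2N(p+\Lambda)$. By (F1),
\begin{equation}\label{eq:up}
2h(x_N)\le p\log\big(12\pi e\,s^2N(1+\Lambda/p)\big).
\end{equation}

\emph{Lower bound on $h(x_n)$.} Condition on $\xi=(\xi_t)_{t<N}$, and compare $(x_0,Y_0,\dots,Y_{n-1})$ with the sequence in which the $Y_t$ are independent standard Gaussians. For that sequence, $x_n$ has law $\cN(0,v_nI_p)$ with $v_n=s^2(N/T+\sum_{t<n}\xi_t^2)$. The chain rule, data processing and Lemma~\ref{lem:dir} give
\[
\sum_{t<n}\lambda_t\ge2\,\E\,\KL\big(\Law(x_n\mid\xi)\,\|\,\cN(0,v_nI_p)\big)\ge-2h(x_n\mid\xi)+p\,\E\log(2\pi v_n).
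\]
The ratio $v_n/(s^2(n+N/T))$ is a convex combination of $1$ and the $\xi_t^2$, and $\E\log\xi_t\ge\int_0^1\log u\,du=-1$. By concavity, the logarithm of this ratio has mean at least $-2$. Since $h(x_n)\ge h(x_n\mid\xi)$,
\begin{equation}\label{eq:low}
2h(x_n)\ge p\log\big(2\pi s^2(n+N/T)\big)-2p-\sum_{t<n}\lambda_t .
\end{equation}

Summing \eqref{eq:one} over $n\le t<N$ and inserting \eqref{eq:up} and \eqref{eq:low} yields
\[
\sum_{t=n}^{N-1}m_t^2\le\Lambda+p\log\big(6e^3(1+\Lambda/p)\big)+p\log\frac N{n+N/T}.
\]
The lemma follows from $\log(1+\Lambda/p)\le\log B+\gamma\Lambda/p$ and $\log(6e^3B)\le B$.
\end{proof}

\begin{proposition}[Average squared gradient]\label{prop:G}
Let $G^2=\frac1N\sum_{t=0}^Na_t^2$. Whatever the value of $f(0)$, we have $G^2\le\max\{0.81,\;f(0)/(7T)\}$.
\end{proposition}

\begin{proof}
Put $G_1=(1+2\gamma)G+2\gamma$. We have $\gamma^2\Lambda/N\le2\gamma^2+(1+\gamma)G^2$. Together with \eqref{eq:par}, this gives
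\begin{equation}\label{eq:aux}
\frac{1+\gamma}{1-\gamma}\cdot\frac{\gamma^2\Lambda}N\le G_1^2,\qquad s\Big(r+\frac\Lambda N\Big)\le3\gamma^2+2G^2,\qquad G+s\sqrt{2(r+\Lambda/N)}\le G_1 .
\end{equation}

\emph{Averages of $m_t$.} Let $\bar m_2=\gamma(\frac1N\sum_tm_t^2)^{1/2}$ and $\bar m_1=\frac\gamma N\sum_tm_t$. Lemma~\ref{lem:ent} with $n=0$ gives $\bar m_2^2\le G_1^2+p\log T/N$. For $\bar m_1$ the logarithm can be avoided. Let $w_t=((t+1)/N)^\gamma$, so that $w_{-1}=0$ and $w_{N-1}=1$. Since $N/T\ge1$, Lemma~\ref{lem:ent} gives
\begin{align*}
\sum_{t<N}w_tm_t^2=\sum_{n<N}(w_n-w_{n-1})\sum_{t=n}^{N-1}m_t^2
&\le(1+\gamma)\Lambda+Bp+p\int_0^1\gamma u^{\gamma-1}\log\frac1u\,du\\
&=(1+\gamma)\Lambda+2Bp .
\end{align*}
Also $\sum_{t<N}1/w_t\le N/(1-\gamma)$. Cauchy--Schwarz and \eqref{eq:aux} now give $\bar m_1^2\le G_1^2+p/N$. By \eqref{eq:par},
\begin{equation}\label{eq:mbar}
\eta\bar m_2\le\eta G_1+\gamma,\qquad\delta\bar m_1\le\delta G_1+\gamma .
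\end{equation}

\emph{The random start.} By \eqref{eq:self} and \eqref{eq:lr}, the function $\psi=\sqrt{2f+1}$ satisfies $\|\gr\psi\|\le1$ and $\|Q\gr\psi\|\le\rho$. Hence $\psi(x_0)\le\psi(0)+\|Px_0\|+\rho\|Qx_0\|$, and \eqref{eq:par} gives
\[
\|\psi(x_0)\|_{L^2}\le\psi(0)+\sqrt{sr}+\rho\sqrt{sp}\le\psi(0)+3\gamma\sqrt T.
\]
Squaring yields $\E f(x_0)\le2f(0)+T$.

\emph{Summation.} Sum Lemma~\ref{lem:desc} over $t<N$, use $\E f(x_N)\ge a_N^2/2\ge sBa_N^2$, and divide by $sBN=BT$. By the Cauchy--Schwarz and Minkowski inequalities and \eqref{eq:aux},
\[
G^2\le\frac{\gamma\,\E f(x_0)}T+(\eta G+\delta)^2+\gamma(3\gamma^2+2G^2)+\eta\bar m_2G_1+\delta\bar m_1 .
\]
With \eqref{eq:mbar} and the bound on $\E f(x_0)$, this becomes
\[
G^2\le\frac{2\gamma f(0)}T+(\eta G+\delta)^2+(\eta G_1+\delta)G_1+\gamma(3+2G^2+G_1).
\]
Suppose that $G\ge0.9$. Then $G\le G_1\le1.022\,G$. Moreover, $\eta y+\delta\le\frac59y$ for all $y\ge0.9$. The last three terms are therefore at most $0.309\,G^2$, $0.581\,G^2$ and $0.035\,G^2$, respectively. It follows that $0.07\,G^2\le0.01f(0)/T$, as required.
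\end{proof}

We now prove the theorem. Since $f(0)\le T$, Proposition~\ref{prop:G} gives $\E\|\gr f(\hat\theta)\|^2\le G^2\le0.81$. By Lemma~\ref{lem:dir}, the expected number of queries is at most
\begin{equation}\label{eq:cost}
BN+2\Lambda\le N\big(B+4+2(B^2+B)G^2\big)=\cO(N).
\end{equation}

To bound $\cC^*$, perform $40$ independent runs, and abort any run that exceeds $20$ times the bound \eqref{eq:cost} evaluated at $G^2=0.81$. By Markov's inequality, each run finishes and returns a point with gradient norm at most $0.95$ with probability at least $1-0.05-0.81/0.95^2>0.05$. So some run does this with probability at least $1-e^{-2}>5/6$.

At each returned point, estimate $\|\gr f\|^2$ by averaging $\ip{\gr f}{z}^2$ over a sufficiently large constant number of standard Gaussian vectors $z$. By Chebyshev's inequality, all estimates are within a factor $1\pm0.05$ of the truth with probability at least $5/6$. When both events occur, the point with the least estimate has squared gradient norm at most $0.95^2\cdot1.05/0.95<1$. \qed

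\subsection{Proof of Corollary~\ref{cor:pl}}\label{ap:pl}

Let $n=\lceil\log_2(\Delta/\epsilon)\rceil$. For $j=n,n-1,\dots,1$, run Algorithm~\ref{alg} from the previous output, with gap parameter $2^j\epsilon$ and accuracy $\epsilon_j=\sqrt{2^j\mu\epsilon}$. Every stage has $T=\max\{3,\kappa\}$ and $\eta+\delta/\epsilon_j\le1/2$.

Suppose that the expected gap before stage $j$ is at most $2^j\epsilon$, as it is for $j=n$. Apply Proposition~\ref{prop:G} conditionally on the starting point of the stage, and then average. This gives $\E G^2\le0.81+1/7<1$. By the PL inequality, the expected gap after the stage is at most $\epsilon_j^2/(2\mu)=2^{j-1}\epsilon$. By the first inequality in \eqref{eq:cost}, the stage makes $\cO(r\kappa+p\eta^2\log(2\kappa)+2^{-j}p\delta^2/(\mu\epsilon))$ queries in expectation. Summing over $j$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{ap:det}

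Suppose that $S$ is enlarged. Then $\|g\|>\epsilon$, so $\|\Pi_Sg\|\le\nu\|g\|$, and \eqref{eq:lr} gives $\|Pg\|\ge(1-\rho)\|g\|=2\nu\|g\|$. The new unit vector $u=(g-\Pi_Sg)/\|g-\Pi_Sg\|$ therefore satisfies
\[
\|Pu\|\ge\frac{\|Pg\|-\|\Pi_Sg\|}{\|g\|}\ge\nu .
\]
The vectors added in this way are orthonormal, so the sum of $\|Pu\|^2$ over them is at most $\operatorname{tr}P=r$. Hence $\dim S\le r/\nu^2$ throughout. There are thus at most $r/\nu^2+1$ rounds of the second kind, and each costs $p$ queries. A round of the first kind costs at most $r/\nu^2$ queries and lowers $f$ by at least $\nu^2\epsilon^2/(2L)$, so there are at most $2T/\nu^2$ of them. \qed

\section{Proofs of lower bounds}\label{ap:lower}

It suffices to construct hard functions for $\epsilon=1$ and $\theta_0=0$. Indeed, let $f_0$ be $(\eta,\delta/\epsilon)$-approximately rank-$r$, with smoothness constant $L_0$ and gap $\Delta_0$ such that $L_0\Delta_0\le T=L\Delta/\epsilon^2$. Then
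\[
f(\theta)=\frac{L_0\epsilon^2}L\,f_0\Big(\frac{L(\theta-\theta_0)}{L_0\epsilon}\Big)
\]
belongs to our class, and its gradient is $\epsilon$ times that of $f_0$. Throughout this appendix, a query returns the function value as well as a directional derivative.

\subsection{Hidden directions}

Let $F:[0,\infty)\times\R^J\to\R$ be continuously differentiable. For $U=[u_1,\dots,u_J]\in\R^{d\times J}$ with orthonormal columns, put $f_U(x)=F(\|x\|^2,U^\top x)$. Let $f_{U,j}$ be the same function with $u_{j+1},\dots,u_J$ replaced by $0$. Let $Q_j$ be the projection onto $\mathrm{span}(u_1,\dots,u_j)^\perp$. Given $0<b\le a\le1/2$, call a point $x$ \emph{$j$-blind} if
\[
|\ip{u_j}x|\le a\|Q_{j-1}x\|\qquad\text{and}\qquad|\ip{u_i}x|\le b\|x\|\quad\text{for all }i>j .
\]

\begin{lemma}[Hiding]\label{lem:hide}
Let $J\le d/2$ and $b^2d\ge C_0\log(2Ja/b)$, where $C_0$ is a sufficiently large absolute constant. Suppose that, for all $U$, all $j\le J$ and all $j$-blind $x$,
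\begin{equation}\label{eq:blind}
f_U=f_{U,j}\text{ in a neighborhood of }x,\qquad\text{and}\qquad\|\gr f_U(x)\|>1 .
\end{equation}
Then, for every randomized algorithm making fewer than $J\lfloor a^2d/16\rfloor$ queries, there is a $U$ for which the output $\hat x$ satisfies $\|\gr f_U(\hat x)\|>1$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Draw $U$ uniformly at random and fix the random seed of the algorithm. Let $n=\lfloor a^2d/16\rfloor$. After padding, we may assume that on every sequence of answers the algorithm makes exactly $Jn$ queries, the last one at its output. Divide the queries into $J$ stages of $n$ each. In the \emph{ideal run}, the queries of stage $j$ are answered using $f_{U,j}$.

Suppose that, for each $j$, all query points in stage $j$ of the ideal run are $j$-blind. By \eqref{eq:blind} and induction on the queries, the true run then coincides with the ideal run, and $\|\gr f_U(\hat x)\|>1$. It remains to show that this event has probability at least $1/2$. Averaging over the seed then gives the required $U$.

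A query point $x$ in stage $j$ of the ideal run is a function of $u_1,\dots,u_j$. Given these vectors, each $u_i$ with $i>j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound, $|\ip{u_i}x|>b\|x\|$ has probability at most $2e^{-b^2d/4}$.

Next condition on $u_1,\dots,u_{j-1}$, which determine all earlier stages. Then $u_j$ is uniform on the unit sphere of the range of $Q_{j-1}$, whose dimension is $d'\ge d/2$. During stage $j$, maintain an orthonormal list in this space. At a query $(x,v)$, append two vectors so that the span of the list contains $Q_{j-1}x$ and $Q_{j-1}v$, and reveal their inner products with $u_j$. The revealed numbers determine the answer to the query. Given these numbers, the unrevealed part of $u_j$ is uniform on a sphere in the orthogonal complement of the list. By induction, the $2n$ revealed numbers are therefore distributed as the first $2n$ coordinates of a uniform unit vector in $\R^{d'}$.

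Their sum of squares has the law of $X/X'$, where $X$ and $X'$ are (dependent) chi-square variables with $2n$ and $d'$ degrees of freedom. Since $2n\le a^2d'/4$, Chernoff bounds show that each of the events $X>a^2d'/2$ and $X'<d'/2$ has probability at most $e^{-ca^2d}$. Outside these events the sum of squares is at most $a^2$, so $|\ip{u_j}x|\le a\|Q_{j-1}x\|$ for every query point $x$ of the stage.

The total failure probability is at most $2J^2ne^{-b^2d/4}+2Je^{-ca^2d}$. Since $n\le(a/b)^2b^2d$ and $a\ge b$, this is at most $1/2$ when $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}\label{ap:ab}

We use a chain whose links have geometrically decreasing weights. Let $\tau=1/(2\sqrt J)$, and fix the following scalar functions.
\begin{itemize}[noitemsep,leftmargin=*]
\item $\psi(t)=(6-t)_+^2$.
\item $\Gamma$ is smooth and nondecreasing, with $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$.
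\item $\Phi:\R\to[0,1]$ is smooth and nondecreasing, with $\Phi'=0$ outside $[-3,3]$ and $\Phi'\ge1/10$ on $[-2,2]$.
\item $\omega$ vanishes on $[-\tau,\infty)$, and $\omega'(t)=-\min\{1,(-t-\tau)_+/\tau\}$.
\end{itemize}
Direct computation gives $|\omega(t)-t\omega'(t)|\le2\tau|\omega'(t)|$. For $z\in\R^J$, put $z_0=2$ and $S_j(z)=\sum_{i\ge j}(z_i-\tau)_+^2$. Define $\phi=\phi_1+\phi_2\ge0$ by
\[
\phi_1(z)=\sum_{j=1}^J2^{J-j}\psi(S_j(z))\big(2-\Gamma(z_{j-1})\Phi(z_j)\big),\qquad\phi_2(z)=2^J\sum_{i=1}^J\omega(z_i),
\]
and let $\chi(z)=\phi(z)-\ip z{\gr\phi(z)}$.

\begin{lemma}[Weighted chain]\label{lem:chain}
We have $|\chi(z)|\le100\|\gr\phi(z)\|$ for all $z$, and $\|\gr\phi(z)\|\ge2$ whenever $z_J\le1$.
\end{lemma}

\begin{proof}
Every term in the product-rule expansion of $\gr\phi$ has nonpositive coordinates, so discarding terms can only decrease the norm. Note also that $S_1\ge\dots\ge S_J$. Let $k$ be the largest index with $S_k\ge1$, or $k=0$ if there is none.

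For $1\le j\le k$ we have $\gr S_j\ge\gr S_k\ge0$ coordinatewise, and $\|\gr S_k\|=2\sqrt{S_k}\ge2$. Hence
\begin{equation}\label{eq:head}
\|\gr\phi\|\ge2\sum_{j\le k}2^{J-j}|\psi'(S_j)|.
\end{equation}
Since $\psi\le3|\psi'|$ on $[0,\infty)$, the summands of $\phi_1$ with $j\le k$ total at most $3\|\gr\phi\|$.

We claim that $\|\gr\phi\|\ge2^{J-k}$ if $k<J$. If $k\ge1$ and $S_k\le5$, this follows from \eqref{eq:head}. Otherwise $k=0$ or $(z_k-\tau)_+^2=S_k-S_{k+1}>4$, and in both cases $\Gamma(z_k)=1$. Also $S_{k+1}<1$, so $z_{k+1}<2$ and $\psi(S_{k+1})>25$. If $z_{k+1}\ge-2$, then $|\partial_{k+1}\phi_1|\ge2^{J-k-1}\cdot25/10$. If $z_{k+1}<-2$, then $|\partial_{k+1}\phi_2|=2^J$. This proves the claim.

The second assertion of the lemma follows, because $z_J\le1$ implies $k<J$. The summands of $\phi_1$ with $j>k$, if there are any, total at most $72\cdot2^{J-k}$. Therefore $\phi_1\le75\|\gr\phi\|$.

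Next we bound $\ip z{\gr\phi_1}$. Let $I=\{i:\partial_i\phi_1\ne0\}$, and let $l$ be the least index with $S_l<6$; if there is none, then $I$ is empty. The summands with $j<l$ have zero gradient. So every $i\in I$ is of one of three kinds.
\begin{itemize}[noitemsep,leftmargin=*]
\item $i=l-1$. Then $\Gamma'(z_i)\ne0$, so $z_i^2\le4$.
\item $i\ge l$ and $z_i\ge0$. The nonnegative coordinates among $z_l,\dots,z_J$ have Euclidean norm at most $\sqrt6+\tau\sqrt J<3$. In particular, at most eight of them exceed $1$.
\item $i\ge l$ and $z_i<0$. Then $\Gamma(z_{i-1})\Phi'(z_i)\ne0$, so $z_i\ge-3$ and $z_{i-1}>1$. There are at most nine such $i$.
\end{itemize}
Thus $\sum_{i\in I}z_i^2\le4+9+81<100$, and $|\ip z{\gr\phi_1}|\le10\|\gr\phi\|$. Finally,
\[
|\phi_2-\ip z{\gr\phi_2}|\le2\tau\sqrt J\,\|\gr\phi_2\|\le\|\gr\phi\|.
\]
Adding the three bounds gives $|\chi|\le86\|\gr\phi\|$.
\end{proof}

Take $d=p$, $J\le r$, $a\le1/400$ and $b=a\tau$, and define
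\[
n(x)=\sqrt{1+a^2\|x\|^2},\qquad z(x)=U^\top x/n(x),\qquad f_U(x)=n(x)\,\phi(z(x)).
\]

\emph{Approximate rank.} We have $\gr f_U=U\gr\phi(z)+\chi(z)\gr n$ and $\|\gr n\|\le a$. Let $H$ be any $r$-dimensional subspace containing the columns of $U$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:cone}
\|\gr f_U\|\ge\tfrac34\|\gr\phi(z)\|,\qquad\|Q\gr f_U\|\le100a\|\gr\phi(z)\|\le200a\|\gr f_U\| .
\end{equation}

\emph{Smoothness and gap.} On $\{z_i\ge3\}$ the function $\phi$ does not depend on $z_i$, because $S_j>6$ for all $j\le i$. On $\{z_i\le-3\}$ it equals $-2^Jz_i$ plus a function of the other coordinates. Hence $\gr\phi$ and $\chi$ are unchanged when every coordinate is clipped to $[-3,3]$. On the cube $[-3,3]^J$, both are bounded and Lipschitz, with constants at most $2^J$ times a fixed polynomial in $J$.

Each clipped coordinate is $2$-Lipschitz in $x$, since $\gr z_i=(u_i-z_i\gr n)/n$. Also, $\gr n$ is bounded by $1$ and is $1$-Lipschitz. Finally, $f_U\ge0$ and $f_U(0)\le72\cdot2^J$. It follows that $L_0\Delta_0\le C_1^J$ for an absolute constant $C_1\ge e$.

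\emph{Condition \eqref{eq:blind}.} Let $x$ be $j$-blind. Since $n(x)>a\|x\|$, we have $|z_j|<1$ and $|z_i|<\tau$ for all $i>j$, throughout a neighborhood of $x$. There $\Gamma(z_i)=0$ for $i\ge j$, and $(z_i-\tau)_+=\omega(z_i)=0$ for $i>j$. Thus $f_U=f_{U,j}$ in this neighborhood. Moreover $z_J<1$, so $\|\gr f_U(x)\|\ge3/2$ by Lemma~\ref{lem:chain} and \eqref{eq:cone}.

For part (b), take $a=\eta/200$ and $J=\min\{r,\lfloor\log T/\log C_1\rfloor\}$. Then $L_0\Delta_0\le T$, and $f_U$ is $(\eta,0)$-approximately rank-$r$ by \eqref{eq:cone}. We have $b^2p=a^2p/(4J)$ and $a/b=2\sqrt J$, so the numerical hypotheses of Lemma~\ref{lem:hide} follow from $p\eta^2\ge C\log^2T$. The lemma gives $\cC^*\ge c\,Jp\eta^2$.

For part (a), take $J=1$. Then $\|\gr\phi\|$ is bounded by an absolute constant, so \eqref{eq:cone} gives $\|Q\gr f_U\|\le C_2a\min\{1,\|\gr f_U\|\}$ for an absolute constant $C_2\ge200$. With $a=\rho/C_2$, this is at most $\eta\|\gr f_U\|+\delta/\epsilon$. Lemma~\ref{lem:hide} applies when $p\rho^2\ge C$, and it gives $\cC^*\ge c\,p\rho^2$. \qed

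\subsection{Proof of Theorem~\ref{thm:lower}(c)}

We construct hard functions in dimension $d=r$. Viewed as functions of the first $r$ coordinates of $\R^p$, they satisfy \eqref{eq:lr} with $\eta=\delta=0$, and a query in $\R^p$ is simulated by one query in $\R^r$. The chain below is switched off at points that are more than a constant distance from the hidden subspace. A link therefore opens only after the preceding direction has been learned up to a constant correlation.

Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$, and let $q(t)=t^2\zeta(2t)$. Let $\beta$ be smooth and nonincreasing, constant on $(-\infty,-3]$ and zero on $[3,\infty)$, with $\beta'\le-4$ on $[-2,2]$. Write $y=U^\top x$, and for $K\ge1$ define
\begin{gather*}
A(y)=\sum_{j=1}^J\zeta\Big(2\sum_{i<j}\zeta(y_i-2)\Big)\beta(y_j),\\
D(x)=\|x\|^2-\sum_{i=1}^J\big(y_i^2-q(y_i)\big)=\|Q_Jx\|^2+\sum_{i=1}^Jq(y_i),\qquad M(x)=\zeta\big(D(x)/K^2\big)A(y).
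\end{gather*}

\emph{Smoothness and gap.} At any $y$, every summand of $A$ vanishes together with all its derivatives, except possibly the one indexed by the first $j$ with $y_j<3$. The inner sum in that summand is nonnegative and has a bounded diagonal Hessian. By \eqref{eq:self}, its gradient is bounded on the support of the outer cutoff. Hence $A$, $\gr A$ and $\gr^2A$ are bounded by absolute constants, the last in operator norm.

Likewise, $D$ is nonnegative with bounded Hessian, so $\|\gr D\|\le CK$ wherever $D\le2K^2$. Therefore $|M|$, $\|\gr M\|$ and $\|\gr^2M\|$ are at most an absolute constant $C_3$ that does not depend on $K\ge1$. Fix $K=C_3+2$.

Let $w$ be smooth and nonincreasing, zero on $(-\infty,1]$ and constant on $[5,\infty)$, with $w'\le-K-4$ on $[2,4]$. Define
\[
f_U(x)=\tfrac12\|x\|^2+\zeta\big(\|x\|^2/R^2\big)\Big[\sum_{i=1}^Jw(y_i)+M(x)\Big].
\]
The bracket, its gradient and its Hessian are bounded by $CJ$, $C\sqrt J$ and $C$, respectively. So for every $R\ge\sqrt J$, the second term of $f_U$ has gradient norm at most $C_4\sqrt J$ and Hessian norm at most $C_4$, for an absolute constant $C_4$. Fix $R=(C_4+K)\sqrt J$. Then $L_0\le C$, $\Delta_0\le CJ$, and $\|\gr f_U(x)\|\ge2$ whenever $\|x\|\ge R$.

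\emph{First half of \eqref{eq:blind}.} Put $a=1/(2K)$ and $b=1/(5R)$, and let $x$ be $j$-blind. If $\|x\|>2R$, then $f_U$ and $f_{U,j}$ both equal $\frac12\|\cdot\|^2$ near $x$. If $\|x\|\le2R$, then $|y_i|<1/2$ near $x$ for all $i>j$. These coordinates then contribute nothing to $\sum_iw(y_i)$ or to $\sum_i(y_i^2-q(y_i))$. In addition,
\begin{equation}\label{eq:D}
D(x)\ge\|Q_jx\|^2=\|Q_{j-1}x\|^2-y_j^2\ge(a^{-2}-1)y_j^2\ge3K^2y_j^2 .
\end{equation}
If $|y_j|\ge1$, then $\zeta(D/K^2)$ vanishes near $x$. If $|y_j|<1$, then all summands of $A$ with index greater than $j$ vanish near $x$. In both cases $f_U=f_{U,j}$ near $x$.

\emph{Second half of \eqref{eq:blind}.} We may assume that $\|x\|<R$. Near $x$ we then have $f_U=V+M$, where $V=\frac12\|x\|^2+\sum_iw(y_i)$. There are three cases.
\begin{enumerate}[label=\arabic*),leftmargin=*]
\item Suppose that $D(x)\ge K^2$. Since $\|\gr V\|^2\ge\|Q_Jx\|^2+\sum_{i:\,y_i\le1}y_i^2\ge D$, we get $\|\gr f_U\|\ge K-C_3=2$.
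\item Suppose that some $y_i$ lies in $[2,4]$. Then $\ip{u_i}{\gr f_U}\le4-(K+4)+C_3=-2$.
\item Otherwise $D(x)<K^2$, so $|y_j|<1$ by \eqref{eq:D}. Let $k$ be the first index with $y_k<2$. All earlier coordinates exceed $4$, so $M=\beta(y_k)$ near $x$. Hence $\ip{u_k}{\gr f_U}\le y_k+\beta'(y_k)\le-2$, both for $y_k\in[-2,2)$ and for $y_k<-2$.
\end{enumerate}

Finally, take $J=\lfloor c\min\{T,r/\log r\}\rfloor$ with $c$ small. Then $J\ge1$ for large $r$ and $T$, and $L_0\Delta_0\le T$. Since $b^2$ is of order $1/J$ and $a$ is an absolute constant, the numerical hypotheses of Lemma~\ref{lem:hide} hold with $d=r$. The lemma gives $\cC^*\ge J\lfloor a^2r/16\rfloor$, which proves (c). \qed

\end{document}
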